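# The Complexity of Global Minimization of $\mathcal H_k$-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^n\to\mathbb R$ be a supremum of functions $\min_{1\le i\le k}\langle l_i,x\rangle-c$ with $\|l_i\|\le1$. This paper studies the worst-case number $N$ of oracle calls needed to minimize $f$ over the Euclidean unit ball with accuracy $\varepsilon$. Each call returns a value of $f$ and one min-type subgradient with the same norm bound, chosen by the oracle. Put
$$E=\min_{\varepsilon\le r\le1}\Big\{n\ln\frac1r+\Big(\frac{r^2}{\varepsilon^2}-1\Big)\ln k\Big\}.$$
For all $n,k\ge2$ and all $\varepsilon$ below an absolute constant, $\ln N$ lies between two absolute positive multiples of $E$. Moreover, $\ln N=(1+o(1))E$ when $n$, $k$ and $1/\varepsilon$ all tend to infinity, at arbitrary rates (Theorem 6.1). A branching subgradient method attains the upper bound, and the lower bound holds for randomized methods too. For fixed $\varepsilon\in(0,1)$ and $n\ge k\to\infty$, the exact order of $N$ is $k^{\lceil\varepsilon^{-2}\rceil-1}$ (Theorem 6.3). For fixed $n\ge4$ and $k\ge2$, at least $\varepsilon^{-(1-2^{-k})(n-3)+o(1)}$ calls are needed as $\varepsilon\to0$ (Theorem 7.1).

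*Keywords:* Abstract convexity, $\mathcal H_k$-convexity, min-type functions, global optimization, oracle complexity, Helly-type theorems

*2020 Mathematics Subject Classification:* 90C26, 90C60, 49J52, 52A35

## 1. Introduction

A principal aim of abstract convex analysis, as developed by Pallaschke, Rolewicz [12] and Rubinov [15], is to carry the methods of convex minimization over to global optimization. Its basic examples are the $\mathcal H_k$-convex functions, the suprema of minima of $k$ linear functions plus a constant. The case $k=1$ is ordinary convexity. For $k=n+1$ one obtains all lower semicontinuous convex-along-rays functions finite at zero [15]. Crespi, Ginchev, Rocca and Rubinov [7, 8] studied the case $k=n$ and gave conditions for the existence of subgradients with $n$ linear pieces. This leads to the question of what such subgradients achieve: how does the cost of finding a global minimum depend on the number of pieces?

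For $k=1$ the theory of Nemirovsky and Yudin [11] shows that $O(\min\{\varepsilon^{-2},n\ln(1/\varepsilon)\})$ subgradients suffice. For min-type minorants there are convergence theorems for the cutting angle method and other generalized cutting plane methods [1, 2, 12, 15]. Van Dessel and Glineur [17] treat the different problem of minimizing the minimum of a given finite list of functions. To the best of our knowledge, the complexity of the $\mathcal H_k$-convex problem has not been determined for $k\ge2$.

Let $N(n,k,\varepsilon)$ be this complexity on the unit ball, for linear pieces of norm at most one, and let $E$ be as in the abstract. Our main result is the following. *For $n,k\ge2$ and $\varepsilon\le\varepsilon_0$, the ratio $\ln N/E$ lies between two absolute positive constants. It tends to one as $\min\{n,k,1/\varepsilon\}\to\infty$.*

The formula for $E$ describes a method. One covers the feasible set by balls of radius $r$ and runs in each of them a subgradient method which follows all $k$ pieces. The theorem says that no method has an asymptotically smaller exponent. In particular, the exponent stops growing with the dimension at $n\approx2\varepsilon^{-2}\ln k$. For the class $k=n$ of [7], normalized as above, the complexity at fixed accuracy grows polynomially in $n$, and we find the exact degree.

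Section 2 fixes the model. Section 3 gives the method. Section 4 reduces lower bounds to the construction of finite sets with two separation properties, and Section 5 constructs such sets. The main theorem is proved in Section 6, together with a Helly-type consequence and the exact degree just mentioned. Section 7 concerns a fixed number of pieces and high accuracy.

Several tools come from other fields. Branching over the choices in a short iteration was used for clustering by Bădoiu, Har-Peled and Indyk [4]. The counting in Lemma 2.2 is standard in query learning, see Angluin [3]. Section 4 adapts Gilbert's greedy codes [9] and multistage decoding [10]. Gaussian sums over lattices are used as in Banaszczyk [5]. Placing digit vectors on spheres goes back to Behrend [6]. The use of traces and norms in Section 7 follows Pohoata's construction of separated point–line pairs [13].

## 2. Preliminaries

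All norms are Euclidean, $B$ is the closed unit ball of $\mathbb R^n$, and $|P|$ is the cardinality of a finite set $P$.

### 2.1. Min-type functions and oracles

As in [7, 15], $\mathcal L_k$ consists of the functions $\ell(x)=\min_{1\le i\le k}\langle l_i,x\rangle$, with repetitions allowed. The set $\mathcal H_k$ consists of the functions $\ell-c$, $c\in\mathbb R$. We call these functions *normalized* if all $\|l_i\|\le1$.

Let $\mathcal F_{n,k}$ be the class of finite functions on $\mathbb R^n$ which are suprema of normalized members of $\mathcal H_k$. By compactness, each $f\in\mathcal F_{n,k}$ has at each $x$ a normalized $\mathcal L_k$-subgradient $\ell_x$, that is,
$$f(y)\ge f(x)+\ell_x(y)-\ell_x(x),\qquad y\in\mathbb R^n.\tag{1}$$
An *oracle* for $f$ assigns to each $x\in\mathbb R^n$ the value $f(x)$ and the $k$ vectors of one such subgradient.

A method chooses its queries adaptively. It *succeeds* if it returns $\hat x\in B$ with $f(\hat x)\le\min_Bf+\varepsilon$. We write $N=N(n,k,\varepsilon)$ for the least number of calls with which a deterministic method succeeds for every $f\in\mathcal F_{n,k}$ and every oracle for $f$. The number $N^*=N^*(n,k,\varepsilon)$ is defined likewise for randomized methods with success probability at least $1/2$. Clearly $N^*\le N$.

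**Remark 2.1.** For pieces of norm at most $L$ and a ball of radius $D$, one replaces $\varepsilon$ by $\varepsilon/(LD)$. A bound on the pieces is stronger than the same bound on the Lipschitz constant of $f$. For example, the subgradients in [7, Theorem 6.1] come from a simplex containing a ball, and their norms exceed the calmness constant by a factor growing with $n$.

### 2.2. The exponent

For $k\ge2$ and $0<\varepsilon<1$ put
$$E=\min_{\varepsilon\le r\le1}\Big\{n\ln\frac1r+\Big(\frac{r^2}{\varepsilon^2}-1\Big)\ln k\Big\},\qquad s=\frac{2\ln k}{n\varepsilon^2}.\tag{2}$$
Differentiation gives
$$E=\begin{cases}n\ln(1/\varepsilon),& n\le2\ln k,\\[2pt] \frac n2\ln(es)-\ln k,& 2\ln k\le n\le2\varepsilon^{-2}\ln k,\\[2pt] (\varepsilon^{-2}-1)\ln k,& n\ge2\varepsilon^{-2}\ln k.\end{cases}\tag{3}$$
The minimizers in these three ranges are $r=\varepsilon$, $r=s^{-1/2}$ and $r=1$. Since (2) is nondecreasing in $n$, we have $E\ge2\ln k\,\ln(1/\varepsilon)$ in the last two ranges. Hence $E\ge\ln(1/\varepsilon)$ in all three.

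### 2.3. Hiding a minimizer

All our lower bounds pass through the next statement.

**Lemma 2.2.** *Let $P\subset B$ be finite, $\varepsilon'>\varepsilon$ and $\mu\ge1$. Suppose that for each $x\in\mathbb R^n$ there is a normalized $h\in\mathcal H_k$ such that $h(x)\ge0$, and $h(p)\le-\varepsilon'$ for all but at most $\mu$ points $p\in P$. Then $2N^*+2\ge|P|/\mu$.*

**Proof.** Assume $|P|>\mu$. Let $\mathcal G$ consist of all normalized $h=\ell-c$ with $h(p)\le-\varepsilon'$ for all but at most $\mu$ points of $P$. This is a closed condition on the parameters, and it forces $c\ge-1$. Hence $f_0(x)=\max_{h\in\mathcal G}h(x)$ is attained at some $h_x$, and $f_0\ge0$.

For $p\in P$ let
$$f_p=\sup\{h\in\mathcal G\mid h(p)\le-\varepsilon'\}.$$
This family contains the constant $-\varepsilon'$, so $f_p\in\mathcal F_{n,k}$. Also $f_p(p)\le-\varepsilon'$. If $h_x(p)\le-\varepsilon'$, then $f_p(x)=f_0(x)$ and $h_x$ supplies a subgradient of both functions at $x$. Let the oracle for $f_0$ always use $h_x$, and let the oracle for $f_p$ use it whenever $h_x(p)\le-\varepsilon'$.

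Fix the random choices of a method with $N^*$ calls and run it on $f_0$. Its queries and its output are at most $N^*+1$ points $x$. For all but $(N^*+1)\mu$ points $p$ we have $h_x(p)\le-\varepsilon'$ at each of them. For these $p$ the run on $f_p$ is identical, and it fails because $f_p(\hat x)\ge0$. Averaging over $p$ and over the random choices gives $(N^*+1)\mu\ge|P|/2$. □

## 3. The branching subgradient method

Suppose that a normalized $\ell_x=\min_i\langle l_i(x),\cdot\rangle$ is assigned to each $x\in B$. Let $\Pi$ be the metric projection onto $B$. Given $x^0\in B$ and $r>0$, put $T=\lceil r^2/\varepsilon^2\rceil$. Form the tree with root $x^0$ in which the children of $x$ are
$$\Pi\big(x-\varepsilon l_i(x)\big),\qquad i=1,\dots,k.$$
The method queries the nodes of depths $0,\dots,T-1$. For $k\ge2$ there are at most $2k^{T-1}$ of them.

**Proposition 3.1.** *For each $y\in B$ with $\|y-x^0\|\le r$, some queried node $x$ satisfies $\ell_x(y)-\ell_x(x)\ge-\varepsilon$.*

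**Proof.** Suppose that none does. At a queried node $x$ choose $i$ with $\langle l_i(x),y\rangle=\ell_x(y)$. Since $\langle l_i(x),x\rangle\ge\ell_x(x)$, we get $\langle l_i(x),x-y\rangle>\varepsilon$. The $i$-th child $x'$ therefore satisfies
$$\|x'-y\|^2\le\|x-\varepsilon l_i(x)-y\|^2<\|x-y\|^2-\varepsilon^2.$$
After $T$ such steps the squared distance is negative, a contradiction. □

We combine this with a classical covering estimate.

**Proposition 3.2** (Rogers [14]). *There is an absolute constant $C_0$ such that, for all $n$ and $0<r\le1$, the ball $B$ can be covered by at most $C_0n^{5/2}r^{-n}$ balls of radius $r$.*

**Theorem 3.3.** *Let $k\ge2$ and $0<\varepsilon<1$. Then $N\le2k^{\lceil\varepsilon^{-2}\rceil-1}$ in every dimension. Moreover, $\ln N\le(1+o(1))E$ as $\varepsilon\to0$, uniformly in $n$ and $k$.*

**Proof.** Cover $B$ by balls of radius $r$. After projection we may assume that their centres lie in $B$. Run the method from each centre and return the queried point with the least value of $f$. Proposition 3.1 applied to a minimizer $y$, together with (1), shows that this succeeds. The single ball with $r=1$ gives the first assertion.

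Now let $\varepsilon\le1/e$ and take the minimizer $r$ of (2). In the first range of (3) we have $T=1$. In the other two, $T-1\le r^2/\varepsilon^2$ and $\ln k\le E/(2\ln(1/\varepsilon))$. Proposition 3.2 is needed only in the first two ranges, where (3) gives $n\le4E$. Thus in all cases
$$\ln N\le E+\frac{E}{2\ln(1/\varepsilon)}+\frac52\ln(4E)+\ln(2C_0).$$
It remains to recall that $E\ge\ln(1/\varepsilon)$. □

## 4. Separation by cuts and products of finite sets

A *$k$-cut* in $\mathbb R^d$ is a list of at most $k$ vectors $l_i$ of norm at most one. It *separates $p$ from $x$* if $\max_i\langle l_i,p-x\rangle\ge1$. The affine functions occurring here have different constant terms. One additional coordinate turns them into the pieces of a function from $\mathcal L_k$.

**Lemma 4.1.** *Let $d\le n-1$, $\rho\ge1$, $R\ge0$, and let $P\subset\mathbb R^d$ be a finite set of points of norm at most $\rho$. Suppose that for each $x\in\mathbb R^d$ some $k$-cut separates from $x$ all points of $P$ but at most one, and satisfies $|\langle l_i,p\rangle|\le R$ for all $i$ and all $p\in P$. If $\varepsilon(\rho+R+1)<1$, then $2N^*+2\ge|P|$.*

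**Proof.** Assume $|P|\ge2$. Superfluous coordinates may be ignored, so let $n=d+1$. Put $R'=R+1$ and $a=\sqrt{\rho R'}$. We apply Lemma 2.2 with $\mu=1$ and $\varepsilon'=1/(\rho+R')$ to the points
$$\hat p=(p,a)/\sqrt{\rho^2+a^2}\in B.$$
Let $(x,\xi)\in\mathbb R^d\times\mathbb R$. If $\xi\le0$, take $h(y,\eta)=-\eta$. Then $h(\hat p)=-\sqrt{R'/(\rho+R')}\le-\varepsilon'$.

If $\xi>0$, take the cut at $x'=ax/\xi$. Discard the vectors with $\langle l_i,x'\rangle>R$, since they separate no point of $P$. For the others put $c_i=\max\{\langle l_i,x'\rangle,-R'\}$, so that $|c_i|\le R'$. The function
$$h(y,\eta)=\Big(1+\frac{R'^2}{a^2}\Big)^{-1/2}\min_i\Big(\frac{c_i\eta}{a}-\langle l_i,y\rangle\Big)$$
is normalized, and $h(x,\xi)\ge0$. If $l_i$ separates $p$ from $x'$, then $c_i-\langle l_i,p\rangle\le-1$. Since $(1+R'^2/a^2)(\rho^2+a^2)=(\rho+R')^2$, this gives $h(\hat p)\le-\varepsilon'$. □

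We shall obtain $P$ as a subset of a Cartesian power $Q^m$. Two properties of the finite set $Q\subset\mathbb R^d$ are needed.

We call $Q$ *$(k,t)$-separable* if, for every $x$ with $\operatorname{dist}(x,Q)\ge t$, a single $k$-cut separates all points of $Q$ from $x$.

We call $Q$ *$(J,\gamma)$-exposed*, where $\gamma>0$, if there are maps $w_1,\dots,w_J$ from $Q$ to the unit ball such that $(w_1,\dots,w_J)$ is injective and the following holds. Whenever $w_i(q)=w_i(q')$ for all $i<j$,
$$\langle w_j(q),q-q'\rangle\ge\begin{cases}\gamma,&w_j(q)\ne w_j(q'),\\0,&w_j(q)=w_j(q').\end{cases}\tag{4}$$

The essential feature of the next proposition is that $k$ does not grow with $m$.

**Proposition 4.2.** *Let $Q\subset\mathbb R^d$ be $(k,t)$-separable and $(J,\gamma)$-exposed with $J\le k$, and let its points have norm at most $R$, where $R\ge1$. Put $\theta=2J^2(t+1)/\gamma$. If a positive integer $m$ satisfies $md\le n-1$ and $\varepsilon R(\sqrt m+2)<1$, then*
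$$\ln(2N^*+2)\ge m\big((1-\theta)\ln|Q|-J\ln2\big).\tag{5}$$

**Proof.** $1^0$. *Choice of $P$.* Put $\nu=(t+1)m/\gamma$. To $p=(p_1,\dots,p_m)\in Q^m$ attach the words
$$W_j(p)=(w_j(p_1),\dots,w_j(p_m)),\qquad j=1,\dots,J.$$
For each $j$, at most $2^m|Q|^{2J\nu}$ words differ from a given word in at most $2J\nu$ positions. We can therefore colour the words greedily, with at most this many colours, so that distinct words of one colour differ in more than $2J\nu$ positions.

Let $P$ be a largest subset of $Q^m$ on which the colour of each $W_j$ is constant. Then $\ln|P|$ is at least the right-hand side of (5). It remains to verify the hypothesis of Lemma 4.1 with $\rho=R\sqrt m$.

$2^0$. *Choice of the cut.* Let $x=(x_1,\dots,x_m)$. If $\operatorname{dist}(x_b,Q)\ge t$ for some $b$, a cut in the $b$-th factor separates all of $P$ from $x$. Its vectors satisfy $|\langle l_i,p\rangle|\le R$.

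Otherwise choose $q_b\in Q$ with $\|x_b-q_b\|<t$. The point $(q_1,\dots,q_m)$ need not belong to $P$. Starting from $P_0=P$ and $I_1=\{1,\dots,m\}$, we construct sets with the following properties:

a) all points of $P_{j-1}$ have the same words $W_1,\dots,W_{j-1}$;

b) $|I_j|\ge m-(j-1)\nu$, and $w_i(p_b)=w_i(q_b)$ for $p\in P_{j-1}$, $b\in I_j$ and $i<j$.

Let $l_j$ have the components $-w_j(q_b)/m$ for $b\in I_j$, and zero for the other $b$. Then $\|l_j\|\le1$ and $|\langle l_j,p\rangle|\le R$ on $P$. Put
$$P_j=\{p\in P_{j-1}\mid\langle l_j,p-x\rangle<1\},\qquad D(p)=\{b\in I_j\mid w_j(p_b)\ne w_j(q_b)\}.$$
For $p\in P_j$, property b) and (4) give
$$1>\frac1m\sum_{b\in I_j}\langle w_j(q_b),x_b-p_b\rangle\ge\frac{\gamma|D(p)|}{m}-t,$$
whence $|D(p)|<\nu$.

The words $W_j$ of two points of $P_j$ thus differ in at most $(j+1)\nu\le2J\nu$ positions. They have the same colour, so they coincide. In particular $D(p)$ is the same for all $p\in P_j$. Put $I_{j+1}=I_j\setminus D(p)$, or $I_{j+1}=I_j$ if $P_j$ is empty. This preserves a) and b).

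By injectivity, $P_J$ has at most one point. The cut $l_1,\dots,l_J$ separates all other points of $P$ from $x$. □

## 5. Three families of separable sets

The first family gives the sharp constant when $s$ is bounded. We use the following form of the Minkowski–Hlawka theorem, a consequence of Siegel's mean value formula.

**Proposition 5.1** ([16]). *Let $d\ge2$, $V>0$, and let $\varphi\ge0$ be continuous and integrable on $\mathbb R^d$. Some lattice $\Lambda$ of determinant $V$ satisfies $\sum_{v\in\Lambda\setminus\{0\}}\varphi(v)\le V^{-1}\int\varphi$.*

**Lemma 5.2.** *Fix $R,\gamma\ge1$. For all large $k$ and $2\le d\le4R^2\ln k$, there is a $(k,1)$-separable and $(1,\gamma)$-exposed set $Q\subset\mathbb R^d$ of points of norm at most $R$ such that*
$$\ln|Q|\ge\frac d2\ln\frac{2eR^2\ln k}{d}-3R\gamma\ln k-o(\ln k).$$
*The error term is uniform in $d$ as $k\to\infty$.*

**Proof.** $1^0$. *The lattice.* Put $\lambda=\ln k$ and $\beta=\lambda-\lambda^{3/4}$. Split the coordinates into $g=O(\sqrt\lambda)$ groups of sizes $d_j$, where $2\le d_j=O(\sqrt\lambda)$. By Proposition 5.1 there are lattices $\Lambda_j\subset\mathbb R^{d_j}$ of determinant $(\pi/\beta)^{d_j/2}$ with $\sum_{v\in\Lambda_j}e^{-\beta\|v\|^2}\le2$.

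The Fourier transform of a Gaussian is positive. Poisson summation therefore gives
$$\sum_{v\in\Lambda_j}e^{-\beta\|v-x\|^2}\le2\qquad\text{for every }x.\tag{6}$$
Multiplying these inequalities, we see that any ball of radius $u$ contains at most
$$2^ge^{\beta u^2}\tag{7}$$
points of $\Lambda_1\times\dots\times\Lambda_j$, for each $j\le g$.

By averaging, some translate of $\Lambda_1\times\dots\times\Lambda_g$ meets the ball of radius $R$ about zero in a set $Q_0$ with $|Q_0|\ge(\beta R^2)^{d/2}/\Gamma(d/2+1)$. Stirling's formula yields
$$\ln|Q_0|\ge\frac d2\ln\frac{2eR^2\lambda}{d}-o(\lambda).$$

$2^0$. *Every subset of $Q_0$ is $(k,1)$-separable.* Let $\pi_j$ be the orthogonal projection onto the first $j$ groups, with $\pi_0=0$. Fix $x$. For $q\in Q_0$ with $\|q-x\|\ge1$, let $j$ be the first index with $\|\pi_j(q-x)\|\ge1$. The unit vector
$$l=\pi_j(q-x)/\|\pi_j(q-x)\|$$
separates $q$ from $x$.

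We count the vectors obtained in this way. There are $g$ choices of $j$. Since $\|\pi_{j-1}(q-x)\|<1$, estimate (7) leaves at most $2^ge^\beta$ choices of $\pi_{j-1}q$. The $j$-th group of $q$ lies in a ball of radius $R$. This ball is covered by at most $(1+2R\sqrt\beta)^{d_j}$ balls of radius $\beta^{-1/2}$, each of which contains at most $2e$ admissible points by (6). The total number of vectors is therefore at most
$$\exp\big(\beta+O(\sqrt\lambda\ln\lambda)\big)\le k.$$

$3^0$. *An exposed subset.* Keep the points of $Q_0$ with the most frequent value of $\lfloor\|q\|^2\rfloor$. Among them choose a maximal set $Q$ whose squared mutual distances are at least $3R\gamma$. By (7),
$$|Q|\ge\frac{|Q_0|}{(R^2+1)\,2^ge^{3\beta R\gamma}}.$$
For distinct $q,q'\in Q$ we have
$$2\langle q,q-q'\rangle=\|q-q'\|^2+\|q\|^2-\|q'\|^2\ge3R\gamma-1\ge2R\gamma.$$
Hence (4) holds with $w_1(q)=q/R$. □

The second family serves when $s$ is large. It is built from nested spheres.

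**Lemma 5.3.** *Let $1\le J<d$, $5^d\le k$, $\gamma>0$ and $X\ge8^{2^J}$. There is a $(k,2)$-separable and $(J,\gamma)$-exposed set $Q\subset\mathbb R^d$ of points of norm at most $\gamma X$ with*
$$|Q|\ge\big(8^{-J}X^{1-2^{-J}}\big)^{d-J}.$$

**Proof.** The unit sphere has a $1/2$-net with at most $5^d$ points. For each $v$, some point $l$ of the net satisfies $\langle l,v\rangle\ge\|v\|/2$. So every finite subset of $\mathbb R^d$ is $(k,2)$-separable.

Put
$$\rho_j=\frac{\gamma}{16}X^{2^{1-j}},\qquad\eta_j=\frac{8\rho_{j+1}}{\rho_j}=8X^{-2^{-j}}.$$
Then $\eta_j\le1$ and $\rho_j\eta_j^2=4\gamma$ for $j\le J$.

We form orthonormal sequences $u_1,\dots,u_J$ as follows. For each choice of $u_1,\dots,u_{j-1}$, fix a set of at least $\eta_j^{-(d-J)}$ unit vectors orthogonal to them, with mutual distances at least $\eta_j$. Let $u_j$ run through this set. To obtain such a set, take a maximal set with these distances in the unit ball of $\mathbb R^{d-j}$, compare volumes, and lift it to a hemisphere.

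Let $Q$ consist of the sums $q=\sum_j\rho_ju_j$. Their norms are at most $2\rho_1\le\gamma X$. Suppose that two sequences agree before the index $j$, and put $\Delta=u_j-u_j'$. Orthogonality gives
$$\langle u_j,q-q'\rangle=\frac{\rho_j}{2}\|\Delta\|^2-\sum_{i>j}\rho_i\langle\Delta,u_i'\rangle.\tag{8}$$
This vanishes if $\Delta=0$. Otherwise $\|\Delta\|\ge\eta_j$, and (8) is at least
$$\frac{\rho_j}{2}\|\Delta\|^2-2\rho_{j+1}\|\Delta\|\ge\frac{\rho_j}{4}\|\Delta\|^2\ge\gamma.$$
Thus distinct sequences have distinct sums, which gives the bound on $|Q|$. Condition (4) holds with $w_j(q)=u_j$. □

The last family needs only two pieces.

**Example 5.4.** *For an integer $Y\ge3$, the vertex set $Q$ of a regular $Y$-gon with centre zero and circumradius $Y^3$ is $(2,Y)$-separable and $(1,8Y)$-exposed.*

Indeed, let $\operatorname{dist}(x,Q)\ge Y$. For each vertex $q$, the unit vectors $l$ with $|\langle l,q-x\rangle|<1$ occupy a fraction at most $(2/\pi)\arcsin(1/Y)<1/Y$ of the circle. Some $l$ avoids these $Y$ sets, and $l,-l$ is the required cut. With $w_1(q)=q/Y^3$, the left-hand side of (4) for distinct vertices is at least $2Y^3\sin^2(\pi/Y)\ge8Y$.

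## 6. The complexity of $\mathcal H_k$-convex minimization

**Theorem 6.1.** *a) For each $\delta>0$ there is $M$ such that*
$$(1-\delta)E\le\ln N^*\le\ln N\le(1+\delta)E\qquad\text{whenever }\min\{n,k,1/\varepsilon\}\ge M.$$

*b) There are absolute constants $c,\varepsilon_0>0$ such that*
$$cE\le\ln N^*\le\ln N\le2E\qquad\text{for all }n,k\ge2\text{ and }0<\varepsilon\le\varepsilon_0.$$

**Proof.** Theorem 3.3 gives the upper bounds. Since $E\ge\ln(1/\varepsilon)$, it suffices to prove the lower bounds for $L=\ln(2N^*+2)$.

For a), consider a sequence of parameters with $n,k,1/\varepsilon\to\infty$. We must show that $\liminf L/E\ge1$. Passing to subsequences, we may assume that $s$ is bounded or tends to infinity.

$1^0$. *Let $s$ be bounded.* Put
$$s_1=\max\{s,1\},\qquad n_1=\frac{2\ln k}{s_1\varepsilon^2}\le n,\qquad\kappa=\frac{\ln(es_1)}{s_1}.$$
Then $\kappa$ is bounded away from zero, and (3) gives $E\le\kappa\varepsilon^{-2}\ln k$.

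Fix a large $\gamma$, and put
$$R=\gamma^2,\qquad m=\Big\lfloor\Big(\frac1{\varepsilon R}-3\Big)^2\Big\rfloor,\qquad d=\Big\lfloor\frac{n_1-1}{m}\Big\rfloor.$$
Then $m\sim(\varepsilon R)^{-2}$ and $d\sim2R^2s_1^{-1}\ln k$. Lemma 5.2 gives a set with
$$\ln|Q|\ge\big(\kappa R^2-3R\gamma-o(1)\big)\ln k.$$
Proposition 4.2 applies with $J=t=1$ and $\theta=4/\gamma$. Hence
$$L\ge\Big(1-\frac4\gamma\Big)\Big(\kappa-\frac3\gamma-o(1)\Big)\frac{\ln k}{\varepsilon^2}.$$
Since $\gamma$ is arbitrarily large, $\liminf L/E\ge1$.

$2^0$. *Let $s\to\infty$.* Then $z=\min\{s,\varepsilon^{-2}\}\to\infty$, and (3) gives $E\le\frac n2\ln(ez)$. Put
$$m=\Big\lceil\frac{n-1}{\lfloor\log_5k\rfloor}\Big\rceil,\qquad d=\Big\lfloor\frac{n-1}{m}\Big\rfloor.$$
We have $5^d\le k$ and $d\to\infty$, so that $md\sim n$. Also $m=O(1+n/\ln k)$, whence $m\varepsilon^2=O(1/z)$.

Fix $J\ge2$, and put
$$\gamma=6J^3,\qquad X=\frac1{4\gamma\varepsilon\sqrt m},\qquad R=\gamma X.$$
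Then $\ln X\ge\frac12\ln z-O(1)$ and $\varepsilon R(\sqrt m+2)\le3/4$. Lemma 5.3 and Proposition 4.2, with $t=2$ and $\theta=1/J$, give
$$L\ge\Big(1-\frac1J\Big)\big(1-2^{-J}-o(1)\big)\,\frac n2\ln z.$$
Since $J$ is arbitrarily large, a) is proved.

$3^0$. *Proof of b).* Take $M\ge3$ from a) with $\delta=1/2$, and let $\varepsilon$ be sufficiently small. Only the cases $n<M$ and $k<M$ remain.

Let $2\le n<M$. Apply Lemma 4.1 to $P=\{2,4,\dots,2Y\}\subset\mathbb R$, where $Y=\lfloor1/(6\varepsilon)\rfloor$, with $\rho=R=2Y$. The cut $1,-1$ separates from any $x$ all points of $P$ but at most one. Thus $L\ge\ln Y$, whereas $E\le M\ln(1/\varepsilon)$.

Let $n\ge M$ and $2\le k<M$. Put
$$m=\min\Big\{\Big\lfloor\frac{n-1}2\Big\rfloor,\ \lfloor2^{-28}\varepsilon^{-2}\rfloor\Big\},\qquad Y=\big\lfloor(4\varepsilon\sqrt m)^{-1/3}\big\rfloor\ge16.$$
Example 5.4 and Proposition 4.2, in which $\theta\le1/2$, give
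$$L\ge\frac m4\ln Y\ge c_1\,m\ln\frac{e}{m\varepsilon^2}$$
with an absolute $c_1>0$. If $m=\lfloor(n-1)/2\rfloor$, then $n\le4m$, and the choice $r=\varepsilon\sqrt m$ in (2) gives
$$E\le2m\ln\frac1{m\varepsilon^2}+m\ln M.$$
Otherwise $E\le\varepsilon^{-2}\ln M=O(m)$. In both cases $E=O(L)$. □

The same exponent describes how many elementary minorants are needed to certify a global lower bound. Consider families of normalized functions $h\in\mathcal H_k$ whose polyhedra $\{h\ge0\}$ cover $B$. Let $H(n,k,\varepsilon)$ be the least $H$ such that, in every such family, at most $H$ of the enlarged polyhedra $\{h\ge-\varepsilon\}$ already cover $B$.

**Corollary 6.2.** *Both parts of Theorem 6.1 hold, under the same restrictions, with $H(n,k,\varepsilon)$ in place of $N$ and $N^*$.*

**Proof.** For each $x\in B$ choose a member $h_x=\ell_x-c_x$ with $h_x(x)\ge0$, and run the method of Theorem 3.3. By Proposition 3.1, each $y\in B$ satisfies $h_x(y)\ge-\varepsilon$ for some queried $x$. This gives the upper bounds. The lower bounds were all obtained by verifying the hypothesis of Lemma 2.2, and this hypothesis directly implies $H\ge|P|/\mu$. □

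When $n\ge k$, and in particular for the $\mathcal H_n$-convex functions of [7], we can find the order of $N$ itself.

**Theorem 6.3.** *For each $\varepsilon\in(0,1)$ there are $c_\varepsilon>0$ and $k_\varepsilon$ such that, for $n\ge k\ge k_\varepsilon$,*
$$c_\varepsilon\,k^{\lceil\varepsilon^{-2}\rceil-1}\le N^*\le N\le2k^{\lceil\varepsilon^{-2}\rceil-1}.$$

**Proof.** Only the lower bound remains. Put
$$m=\lceil\varepsilon^{-2}\rceil-1,\qquad\tau=\tfrac12(m^{-1/2}-\varepsilon)>0,\qquad\varepsilon'=\varepsilon+\tau<1,$$
and let $k>\max\{m,4/\tau^2\}$. Let $P$ consist of the $\binom km$ unit vectors having $m$ of their first $k$ coordinates equal to $m^{-1/2}$.

If $\|x\|\ge2$, take $h(y)=\langle x/\|x\|,y\rangle-2$. Then $h(x)\ge0$ and $h\le-1$ on $P$.

If $\|x\|<2$, the set $I=\{i\le k\mid x_i>\tau\}$ has fewer than $4/\tau^2$ elements. Take
$$h(y)=\tau+\min_{i\le k,\ i\notin I}(-y_i).$$
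Then $h(x)\ge0$, and $h(p)=-\varepsilon'$ unless $p$ is supported in $I$. Lemma 2.2 applies with $\mu=2^{4/\tau^2}$. □

## 7. A fixed number of pieces

For fixed $n$ and $k$ we have $E\sim n\ln(1/\varepsilon)$ as $\varepsilon\to0$, which is the exponent of a grid search. Theorem 6.1 b) gives only an unspecified fraction of it. We now show that in high dimension two pieces already force about three quarters.

**Theorem 7.1.** *For fixed $n\ge4$ and $k\ge2$,*
$$\liminf_{\varepsilon\to0}\frac{\ln N^*(n,k,\varepsilon)}{\ln(1/\varepsilon)}\ge(1-2^{-k})(n-3).$$

**Proof.** Put $d=n-1$. Let $K\subset\mathbb R$ be a totally real number field of degree $D$. Real cyclotomic fields show that $D$ can be arbitrarily large. The $D$ real embeddings identify the ring of integers $\mathcal O$ with a lattice in $\mathbb R^D$, whose inner product is $\operatorname{Tr}(uv)$. The product of the conjugates of a nonzero element of $\mathcal O$ has absolute value at least one. Constants below may depend on $n$, $k$ and $K$.

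$1^0$. *The set $P$.* For a large integer $Y$ put
$$Y_j=Y^{2^{j-1}},\qquad Z=Y^{2^k},\qquad X=Y_1\cdots Y_k=Z^{1-2^{-k}}.$$
Let $\rho_k=1$ and $\rho_j=4kDY_{j+1}\rho_{j+1}$ for $j<k$. Consider the tuples $(u_1,\dots,u_k)\in\mathcal O^k$ in which all conjugates of $u_j$ have absolute value at most $Y_j$. Keep those with the most frequent integer matrix $(\operatorname{Tr}(u_iu_j))$. Its entries are $O(Z)$, so at least $cX^DZ^{-k^2}$ tuples remain.

Let $S$ be the set of their sums $a=\sum_j\rho_ju_j$. The conjugates of these sums are $O(X)$, and $\operatorname{Tr}(a^2)$ is constant on $S$.

Identity (8) needs only the equality of the Gram matrices of the two sequences. It therefore holds here for the trace inner product. A nonzero $\Delta$ has norm at least one in this inner product, while $\sum_{i>j}\rho_iY_i\sqrt D\le\rho_j/4$. For tuples which agree before the index $j$, it follows that
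$$\operatorname{Tr}\big(u_j(a-a')\big)\ge0,\quad\text{with equality only if }u_j=u_j'.\tag{9}$$
In particular, distinct tuples have distinct sums.

Let $\kappa$ be the most frequent value of $\sum_ip_i^2$ on $S^d$, and let $P\subset S^d\subset\mathbb R^d$ be its level set. There are $O(X^{2D})$ possible values, whence
$$|P|\ge cX^{(d-2)D}Z^{-dk^2}.\tag{10}$$
Put $\omega=Z^{-D-6}$. We claim that for each $q\in S^d$ there is a $k$-cut with
$$\max_i\langle l_i,p-q\rangle\ge\omega\qquad\text{for all }p\in P\setminus\{q\}.\tag{11}$$

$2^0$. *The case $q\in P$.* Write $q=\sum_j\rho_ju_j(q)$ coordinatewise, with $u_j(q)\in\mathcal O^d$. Define
$$\varphi_0(p)=\langle q,q-p\rangle,\qquad\varphi_j(p)=\langle u_j(q),q-p\rangle\quad(1\le j<k).$$
On $P$ we have $\varphi_0(p)=\frac12\|q-p\|^2\ge0$.

For $p\in P\setminus\{q\}$ let $j$ be the first index with $u_j(p)\ne u_j(q)$. The conjugates of the coordinates of $q-p$ are $O(Y_j\cdots Y_k)=O(Z/Y_j)$. If $j<k$, then $\varphi_j(p)$ is nonzero by (9), and its conjugates are $O(Z)$. If $j=k$, then $2\varphi_0(p)$ is nonzero and its conjugates are $O(Y_k^2)=O(Z)$. In either case this algebraic integer has absolute value at least $cZ^{1-D}$.

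Now consider the $k$ affine functions
$$\varphi_0+\varphi_1,\ \dots,\ \varphi_0+\varphi_{k-1},\ \varphi_0-(\varphi_1+\dots+\varphi_{k-1}).$$
They vanish at $q$, their gradients are $O(Z)$, and their maximum is at least $\varphi_0+\frac1k\max_{1\le j<k}|\varphi_j|$. Dividing by a constant multiple of $Z$ gives (11).

$3^0$. *The case $q\in S^d\setminus P$.* The element $\sum_iq_i^2-\kappa$ of $\mathcal O$ is nonzero and has trace zero. Hence its image under some embedding $\sigma$ is at least $1/D$. Thus, even if $q$ lies inside the sphere containing $P$, the point $\sigma q$ lies outside the conjugate sphere. For all $p\in P$,
$$\langle\sigma q,\sigma q-\sigma p\rangle\ge\tfrac12\big(\|\sigma q\|^2-\|\sigma p\|^2\big)\ge\frac1{2D}.$$
Since $\mathcal O$ is a lattice, there is $v\in\mathcal O^d$ with $\sigma v=X^2\sigma q+O(1)$ and with all other conjugates $O(1)$. Then
$$\sigma\langle v,q-p\rangle\ge X^2/(2D)-O(X)>0.$$
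So $\langle v,q-p\rangle$ is nonzero. One of its conjugates is $O(X^4)$ and the others are $O(X)$, whence its absolute value is at least $cX^{-D-2}$. As $\|v\|=O(X^3)$, the cut $\pm v/\|v\|$ satisfies (11).

$4^0$. *Conclusion.* If $x\in\mathbb R^d$ is within $\omega/2$ of some $q\in S^d$, then (11) holds with $p-x$ and $\omega/2$ in place of $p-q$ and $\omega$. Otherwise some coordinate $x_i$ is at distance at least $\omega/(2d)$ from $S$, and we use the $i$-th coordinate vector and its negative.

Therefore Lemma 4.1 applies to $(2d/\omega)P$ with $\rho=R=O(Z^{D+7})$. It gives $2N^*+2\ge|P|$ for $\varepsilon\le Z^{-D-8}$. For given $\varepsilon$ take the largest $Y$ satisfying this inequality. By (10), the lower limit in the theorem is at least
$$\frac{(1-2^{-k})(d-2)D-dk^2}{D+8}.$$
Letting $D\to\infty$ completes the proof. □

Theorem 7.1 is a lower bound only. The sharp constant in front of $E$ for bounded $k$ is not determined in this paper.
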